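# THE PRICE OF BREVITY IN FINITE LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pęski's model of learning, an agent predicts outcomes with the help of a theory, that is, a set of universal statements called patterns. In tight languages, a theory either leads to almost perfect predictions or has a mistake rate bounded away from zero, and in the first case one pattern suffices. We show that tightness is necessary for each of these conclusions, and that a finite vocabulary is no substitute for it. We construct a finite, complete and transitive language in which single patterns reproduce every computable non-increasing learning curve, up to a small error and a rescaling of time. In this language, the mistake rates of single patterns are exactly the numbers in $[0,1/2]$ that are computable from above. Deciding whether a pattern is informative is $\Pi^0_2$-complete, and some informative theories imply no informative pattern.

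## 1. Introduction

Knowledge has to be abridged before it can be taught. A textbook keeps a few general laws and drops the rest, in the hope that a reader who knows the laws and sees enough examples will predict as well as the author. Can the abridgement always be made without loss? And, given a short list of laws, can one tell whether it is enough?

Pęski (n.d.) gives these questions a precise form. An agent meets instances one at a time and predicts their outcomes. She knows that the outcomes obey a theory written in some language. The theory is *informative* if, for a suitable order of instances, her worst-case frequency of mistakes tends to zero. It is *brief* if it is a single universal statement.

For the languages that Pęski calls *tight*, the answers are encouraging. The mistake rate of every theory is either zero or above a positive constant. If the language is also finite, every informative theory implies a brief informative one. His only example of a conflict between the two goals uses a language with a name for each instance. The conflict might therefore be an artifact of an unlimited vocabulary, and disappear whenever there are finitely many relations and all instances look alike.

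We show that it does not disappear. We first prove that tightness is exactly the dividing line. In every finite, complete and transitive language that is not tight, the loss from abridging a theory to $k$ variables can vanish arbitrarily slowly with $k$ (Theorem 1).

Our main result describes how much can happen beyond this line. We construct one finite language in which single patterns reproduce every computable non-increasing learning curve (Theorem 2). In this language:

1. The mistake rates of brief theories take every value that computability permits.
2. No algorithm decides whether a brief theory is informative.
3. No computable function of the length of an informative pattern bounds the time needed to learn from it.
4. Some informative theories have no informative brief consequence.

The obstacle is that such a language cannot count. It distinguishes only finitely many kinds of pairs of instances, and a universal statement cannot assert that anything exists. We find a pattern that nevertheless forces every state of the world to contain a copy of the natural numbers. The pattern uses these numbers to run a computation, which determines how many outcomes remain unpredictable.

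Sections 2 and 3 recall the model. Section 4 presents the example on which the construction rests. Sections 5 and 6 state the two theorems, and Section 7 discusses related work. The proofs are in the appendices.

## 2. Language

We use Pęski's model with binary outcomes. The *instances* form a countably infinite set $X$. A *language* $\mathcal L$ is a set of relations on $X$, with equality among them.

Two tuples are *analogous*, $\bar x\sim\bar x'$, if each relation holds at given positions of one exactly when it holds at the same positions of the other. Positions may repeat. A *copy* of a finite set is a set with an analogous enumeration.

The language is *transitive* if all single instances are analogous. It is *complete* if, whenever $\bar x\sim\bar x'$, every extension of $\bar x$ by one instance is analogous to some extension of $\bar x'$. By the back-and-forth argument, this means that any tuple can be moved to any analogous tuple by an automorphism. **From now on, all languages are finite, complete and transitive.**

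A *state* is a map $\theta:X\to\{0,1\}$, and its *support* is $\theta^{-1}(1)$. A *pattern* is a sentence $\forall x_1\dots\forall x_k\,\Phi$, where $\Phi$ is a Boolean combination of relations and of statements $\theta(x_i)=1$. A *theory* is a set of patterns. It is *brief* if it has one member, and we identify it with that member. Finitely many patterns can always be merged into one.

We write $\mathcal M(T)$ for the set of states that satisfy $T$, and $\mathcal M(T;A)$ for the set of their restrictions to $A$. The theory is *consistent* if $\mathcal M(T)\neq\varnothing$. It *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

We use two standard facts.

**(F1)** There are finitely many analogy classes of $k$-tuples, and each is defined by a quantifier-free formula. Hence there are finitely many patterns with $k$ variables, up to equivalence. The sets $\mathcal M(T)$ are exactly the closed, automorphism-invariant subsets of $\{0,1\}^X$.

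**(F2)** Every finite set has a copy disjoint from any given finite set (Neumann (1976); see also Pęski's Lemma 10).

## 3. Learning

An *instance process* is a sequence $\bar x=(x_1,x_2,\dots)$ of distinct instances, fixed in advance. A *learning rule* $\pi$ predicts $\theta(x_t)$, possibly at random, from $x_t$ and the earlier instances and outcomes. Let $L_t(\pi,\bar x,\theta)$ be the expected fraction of wrong predictions in the first $t$ periods. The *learning curve* and the *mistake rate* of $T$ are

$$\mu_t(T)=\inf_{\pi,\bar x}\ \sup_{\theta\in\mathcal M(T)}L_t(\pi,\bar x,\theta),\qquad \mu(T)=\inf_{\pi,\bar x}\ \limsup_{t\to\infty}\ \sup_{\theta\in\mathcal M(T)}L_t(\pi,\bar x,\theta).$$

An empty supremum is $0$. Both quantities are at most $1/2$, because the agent can toss a coin. The theory is *informative* if the upper limit is zero for some $\pi$ and $\bar x$.

**Lemma 1.** *We have $\mu(T)=\lim_t\mu_t(T)=\inf_t\mu_t(T)$, and the infimum that defines $\mu(T)$ is attained. In particular, $T$ is informative if and only if $\mu(T)=0$.*

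The *entropy* of a consistent theory is

$$\mathcal E(T)=\inf_A\frac1{|A|}\log_2|\mathcal M(T;A)|,$$

where $A$ ranges over nonempty finite sets.

## 4. Example: two hierarchies

In Pęski's Netflix language, an instance is a customer–movie pair, and one can say only that two instances share a customer or a movie. That language is tight. We enrich it by arranging customers and movies in two hierarchies. The resulting structure is due to Bodirsky, Hubička and Konečný (2026).

Let $V$ be the set of finitely supported functions $\mathbb Q\to\{0,1\}$, and call the rationals *levels*. Put $Z=V\times V$. In a pair $(a,b)\in Z$, we call $a$ the customer and $b$ the movie. Distinct customers and distinct movies *split*, respectively, at

$$\lambda(a,a')=\min\{\ell:a(\ell)\ne a'(\ell)\},\qquad \nu(b,b')=\max\{\ell:b(\ell)\ne b'(\ell)\}.$$

The language $\mathcal L_{\rm trees}$ on $Z$ consists of equality, the two Netflix relations, and four relations that compare splits. For each $s,s'\in\{\lambda,\nu\}$, one relation says that $s(z_1,z_2)$ and $s'(z_3,z_4)$ are defined and that the first is at most the second.

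**Lemma 2.** *The language $\mathcal L_{\rm trees}$ is complete and transitive.*

A *rectangle* $R=(a,a';b,b')$ has four corners $\{a,a'\}\times\{b,b'\}$, where $a\ne a'$ and $b\neq b'$. It is *flat* if $\nu(b,b')<\lambda(a,a')$, and *critical* if the two splits are equal. For a function $c$ on $Z$, put

$$\Delta_Rc=c(a,b)-c(a,b')-c(a',b)+c(a',b').$$

A *counter modulo $2^n$*, where $n\geq1$, is a function $c:Z\to\mathbb Z/2^n$ such that $\Delta_Rc$ is zero on flat rectangles and odd on critical ones.

The inner product $\langle a,b\rangle=\sum_\ell a(\ell)b(\ell)$ is a counter modulo every $2^n$. Indeed, its difference is $\langle a-a',b-b'\rangle$, where the first factor vanishes below $\lambda(a,a')$ and the second above $\nu(b,b')$. Adding a function of the customer alone does not change any difference.

Let $Z_N$ consist of the $4^N$ pairs whose customer and movie are both supported in $\{1,\dots,N\}$. A *block of height $N$* is a copy of $Z_N$. The blocks of height one are the critical rectangles.

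**Lemma 3.** *Let $c$ be a counter modulo $m=2^n$. In every block of height $N$, the frequency of each value of $c$ differs from $1/m$ by at most $\cos^N(\pi/(2m))$.*

As a first application, consider the states whose support lies in the zero set of some counter modulo $2^n$. This set of states is invariant and, by compactness, closed. It therefore equals $\mathcal M(T_n)$ for a theory $T_n$.

Among any $t$ instances, at least $2^{-n}t$ have the same inner product modulo $2^n$, and $T_n$ allows Nature to toss coins on them. On the other hand, Lemma 3 bounds the mistakes of an agent who always predicts $0$ on a high block. By Lemma 1,

$$2^{-n-1}\le\mu(T_n)\le2^{-n}.$$

Thus positive mistake rates can be arbitrarily small in a finite language.

## 5. Characterization of tight languages

Following Pęski, call a finite set $S$ *generic* if, for every $\varepsilon>0$, there is a nonempty finite $A$ such that every subset of $A$ with at least $\varepsilon|A|$ elements contains a copy of $S$. The language is *tight* if, for some $\rho>0$, every finite $A$ has a generic subset with at least $\rho|A|$ elements.

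**Theorem 1.** *The following are equivalent.*

*(a) The language is tight.*

*(b) There is $h>0$ such that every theory has $\mu(T)=0$ or $\mu(T)\ge h$.*

*(c) Every informative theory implies an informative brief theory.*

*(d) There is a positive sequence $r_t\to0$ such that every informative theory has $\mu_t(T)\le r_t$ for all large $t$.*

*If these conditions fail, then for every positive sequence $r_k\to0$ there is an informative theory $T$ with the following property. For all large $k$, every pattern with at most $k$ variables that is implied by $T$ has mistake rate at least $r_k$.*

Pęski proved that (a) implies (b) and (c). The converse rests on a simple observation. Avoiding one non-generic set costs only a constant factor in the size of a support, and so does avoiding finitely many. In a language that is not tight, avoiding all of them costs an unbounded factor. A theory can then spread its content over infinitely many patterns.

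In particular, $\mathcal L_{\rm trees}$ is not tight.

## 6. A universal language

6.1. **Main result.** Call a language *computable* if its instances form a computable set and its relations are computable.

**Theorem 2.** *There is a finite, complete, transitive and computable language $\mathcal L^*$ with the following property. From a program for any non-increasing function $f:\{1,2,\dots\}\to\mathbb Q\cap[0,1/2)$, one can compute a consistent brief theory $T_f$ such that:*

*(i) For every instance process, there is a distribution on $\mathcal M(T_f)$ under which every learning rule errs in each period $t$ with probability at least $f(t)$. In particular, $\mu_t(T_f)\ge f(t)$.*

*(ii) For every $\varepsilon>0$ there is a constant $K$, independent of $f$, such that $\mu_s(T_f)\le f(t)+\varepsilon$ whenever $s\ge Kt$.*

*(iii) $\mu(T_f)=\lim_tf(t)$ and $\mathcal E(T_f)=2\lim_tf(t)$.*

An instance of $\mathcal L^*$ is a bundle of customer–movie pairs of a fixed shape. The relations are those of $\mathcal L_{\rm trees}$, applied to the members of the bundles. Neither the language nor the outcome space depends on $f$.

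6.2. **Consequences.** A real number is *computable from above* if it is the limit of a computable non-increasing sequence of rationals.

**Corollary 1.** *In the language $\mathcal L^*$:*

*(a) The mistake rates of brief theories are exactly the numbers in $[0,1/2]$ that are computable from above. The entropies of consistent brief theories are exactly such numbers in $[0,1]$.*

*(b) The set of informative patterns is $\Pi^0_2$-complete. That is, it is exactly as hard as the set of programs that halt on every input.*

*(c) There is no computable function $B$ such that every informative pattern $F$ of length $n$ has $\mu_t(F)<1/4$ for some $t\le B(n)$.*

*(d) Some informative theory implies no informative pattern.*

In a tight computable language, one finite calculation showing $\mu_t(F)<h$ certifies that $F$ is informative. By (b), in $\mathcal L^*$ there is no complete system of finite, checkable certificates, either for informativeness or for its failure.

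The theorem also bears on Pęski's question about discounting. By (i), an agent with discount factor $\delta$ suffers a normalized worst-case loss of at least $(1-\delta)\sum_t\delta^{t-1}f(t)$. The theory $T_f$ is informative whenever $f\to0$, however slowly.

6.3. **Idea of the proof.** The pattern describes a counter with infinitely many binary digits. The language has no names for the positions of these digits, so the counter supplies them: an element whose lowest nonzero digit is in position $j$ stands for the number $j$.

This looks circular, but it can be arranged as an induction. The numbers $0,\dots,n-1$ suffice to address the digits $0,\dots,n$ and to verify that they form a counter modulo $2^{n+1}$. By Lemma 3, this counter takes the value $2^n$ somewhere. Hence an element standing for $n$ must exist.

Once the natural numbers are present, the pattern can run a Turing machine. The digits of an element define a number in $[0,1]$, and Lemma 3 forces these numbers to be nearly uniform on high blocks. The machine compares them with a threshold and so controls the frequency of *free* instances, whose outcomes are unrestricted.

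Finally, all of this must be recorded in binary outcomes, most of which may be free. We arrange the remaining instances in full rows and columns. Since every row meets every column, the free outcomes cannot forge a different record.

## 7. Review of literature

The model and the notions of genericity and tightness come from Pęski (n.d.). Bodirsky, Hubička and Konečný (2026) introduced the two hierarchies to refute the Ramsey expansion conjecture. They used the inner product and its rectangle identity to show that all residues occur in every sufficiently high block. Lemma 3 adds the frequencies, and the theories $T_n$ of Section 4 are a short step from their work. Carnevale, Feller, Karl and Pinsker (2027) used a variant of the structure to refute Thomas' conjecture. Our proof of Lemma 2 follows theirs, and they also store bits as parities over blocks. Neither paper studies entropy or simulates computations.

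The outline of Theorem 2 follows Hochman and Meyerovitch (2010), who showed that the entropies of two-dimensional shifts of finite type are the nonnegative numbers computable from above. They combine a dyadic hierarchy in the manner of Robinson (1971), a machine that bounds a frequency, and a layer of free bits. In their setting the lattice supplies the tape. Here no lattice is given, and the main new step is to force the tape into existence (Lemma 4). Encoding computations by local logical rules is classical; see Büchi (1962). The use of intersecting rows and columns is familiar from quorum systems (Maekawa (1985)).

In the classical extremal settings, vanishing density is easy to recognize. A uniform hypergraph has Turán density zero exactly when it is partite (Erdős (1964)). Relative Turán densities of ordered graphs are computable and have a gap at zero (Bradač et al. (2025)). Li and Liu (2026) study noncomputability for hypergraph Turán densities, but there the comparison with zero is settled by Erdős's criterion. In Corollary 1, the comparison with zero is itself undecidable.

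Learnability is known to be undecidable for concept classes given by programs (Calvert (2015)), and in another model it can be independent of set theory (Ben-David et al. (2019)). Our classes are given by one universal sentence in one fixed finite language.

Our languages use relations with four arguments, whereas the finite languages in Pęski's applications are binary. We do not know whether every finite, complete and transitive binary language is tight.

## References

Ben-David, S., P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff (2019): "Learnability Can Be Undecidable," *Nature Machine Intelligence*, 1, 44–48.

Bodirsky, M., J. Hubička, and M. Konečný (2026): "A Counterexample to the Ramsey Expansion Conjecture," arXiv:2612.28215.

Bradač, D., L. Gishboliner, F. Illingworth, O. Janzer, A. Ranganathan, L. Versteegen, and E. Williams (2025): "Palettes Determine Relative Turán Densities for Ordered Graphs," arXiv:2511.21571.

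Büchi, J. R. (1962): "Turing-Machines and the Entscheidungsproblem," *Mathematische Annalen*, 148, 201–213.

Calvert, W. (2015): "PAC Learning, VC Dimension, and the Arithmetic Hierarchy," *Archive for Mathematical Logic*, 54, 871–883.

Carnevale, R., R. Feller, L. Karl, and M. Pinsker (2027): "Encodings into Finitely Homogeneous Structures: Thomas' Conjecture," arXiv:2612.46848.

Erdős, P. (1964): "On Extremal Problems of Graphs and Generalized Graphs," *Israel Journal of Mathematics*, 2, 183–190.

Hochman, M., and T. Meyerovitch (2010): "A Characterization of the Entropies of Multidimensional Shifts of Finite Type," *Annals of Mathematics*, 171, 2011–2038.

Li, H., and X. Liu (2026): "Turing Universality, Computability, and Incompleteness in Hypergraph Turán Theory," arXiv:2609.04295.

Maekawa, M. (1985): "A $\sqrt N$ Algorithm for Mutual Exclusion in Decentralized Systems," *ACM Transactions on Computer Systems*, 3, 145–159.

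Neumann, P. M. (1976): "The Structure of Finitary Permutation Groups," *Archiv der Mathematik*, 27, 3–17.

Pęski, M. (n.d.): "Learning through Theories," working paper, University of Texas at Austin.

Robinson, R. M. (1971): "Undecidability and Nonperiodicity for Tilings of the Plane," *Inventiones Mathematicae*, 12, 177–209.

Sauer, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory (A)*, 13, 145–147.

Shelah, S. (1972): "A Combinatorial Problem: Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

## Appendix A. Proofs of Sections 3 and 4

A.1. **Proof of Lemma 1.** The worst-case loss over $t$ periods depends only on the analogy class of $(x_1,\dots,x_t)$ and, continuously, on finitely many prediction probabilities. Hence there is an optimal plan for each horizon.

By (F2), such plans can be played one after another on disjoint sets, each ignoring the earlier observations. Thus $t\mu_t(T)$ is subadditive, and $\mu_t(T)$ converges to its infimum.

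Play the optimal plans for the horizons $1,2,3,\dots$ in succession. At time $t$, the unfinished plan occupies $O(\sqrt t)$ periods. The upper limit of the worst-case loss is therefore at most $\lim_t\mu_t(T)$. The inequality $\mu(T)\ge\lim_t\mu_t(T)$ is immediate. □

A.2. **Proof of Lemma 2.** Single elements have no splits, so they are all analogous.

An analogy between two tuples induces an order isomorphism between their sets of splits. Extend it to an order automorphism of $\mathbb Q$, which acts on $Z$ as an automorphism. We may thus assume that corresponding splits are equal.

Let $I$ be a finite set of levels containing all the supports. The correspondence between customers preserves first differences, so it extends to an automorphism of the binary tree with leaves $\{0,1\}^I$. Let this map act on $V$ without changing the digits outside $I$. It preserves $\lambda$. Do the same for movies, with the order of levels reversed. Together the two maps form an automorphism of $Z$ that takes one tuple to the other. □

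A.3. **Proof of Lemma 3.** Automorphisms take counters to counters, so we may assume that the block is $Z_N$. Fix $0<j<m$ and put $\psi=\exp(2\pi ijc/m)$. For $0\le\ell\le N$, let $\psi_\ell(a,b)$ be the mean of $\psi(a,b')$ over the movies $b'$ of the block that agree with $b$ above level $\ell$. Thus $\psi_0=\psi$.

Fix $\ell\ge1$ and two customers $a,a'$ that differ only at $\ell$. Let $B$ be the set of movies with prescribed digits above $\ell$, and divide it into halves $B_0,B_1$ according to digit $\ell$.

Two movies in the same half form a flat rectangle with $a,a'$. Two movies in different halves form a critical one. Hence $c(a',b)-c(a,b)$ is constant on each half, and the two constants differ by an odd residue.

Let $P,Q$ be the means of $\psi(a,\cdot)$ over the two halves. The means of $\psi(a',\cdot)$ are then $\omega P$ and $\omega\zeta Q$, where $|\omega|=1$ and $\zeta$ is an $m$th root of unity. Odd residues are invertible modulo $m$, so $\zeta\ne1$ and $|1+\zeta|\le2\cos(\pi/m)$.

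On $\{a,a'\}\times B$, the mean of $|\psi_{\ell-1}|^2$ is $(|P|^2+|Q|^2)/2$. The mean of $|\psi_\ell|^2$ is

$$\frac{|P+Q|^2+|P+\zeta Q|^2}{8}\le\frac{2+|1+\zeta|}{4}\cdot\frac{|P|^2+|Q|^2}{2}\le\cos^2\Big(\frac{\pi}{2m}\Big)\cdot\frac{|P|^2+|Q|^2}{2}.$$

The sets $\{a,a'\}\times B$ partition $Z_N$. Averaging over them and iterating in $\ell$ gives

$$|\mathbb E\psi|^2\le\mathbb E|\psi_N|^2\le\cos^{2N}(\pi/(2m)).$$

Fourier inversion on $\mathbb Z/m$ completes the proof. □

## Appendix B. Proof of Theorem 1

Let $H$ be the binary entropy function. Say that $T$ *shatters* $S$ if $|\mathcal M(T;S)|=2^{|S|}$.

**(a) ⇒ (b).** This is essentially Pęski's argument. Suppose first that $T$ fails to shatter some generic set $S$. Given $\varepsilon<1/2$, take $A$ from the definition of genericity. No subset of $A$ with at least $\varepsilon|A|$ elements is shattered. The lemma of Sauer (1972) and Shelah (1972) gives

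$$|\mathcal M(T;A)|\le\sum_{i\le\varepsilon|A|}\binom{|A|}{i}\le2^{H(\varepsilon)|A|}.$$

An agent who follows the majority of the restrictions not yet refuted makes at most $H(\varepsilon)|A|$ mistakes on $A$. Thus $\mu(T)=0$.

Suppose instead that $T$ shatters all generic sets. Then $|\mathcal M(T;A)|\ge2^{\rho|A|}$ for every finite $A$. Round an optimal rule for horizon $t$ to a deterministic one, which at most doubles its mistakes. A restriction is determined by the periods in which this rule errs. Hence either $\mu_t(T)>1/4$ or $H(2\mu_t(T))\ge\rho$. This bounds $\mu_t(T)$ away from zero, uniformly in $t$ and $T$.

**(b) ⇒ (c).** Let $T$ be informative, and choose $t$ with $\mu_t(T)<h$. By (F1), one pattern $F$ says that the outcomes on every $t$-tuple are among those allowed by $T$. Then $T$ implies $F$, and $\mu(F)\le\mu_t(F)=\mu_t(T)<h$. So $\mu(F)=0$.

**(c) ⇒ (d).** List the informative patterns as $F_1,F_2,\dots$. Choose $t_1<t_2<\cdots$ so that $\mu_t(F_i)\le1/n$ whenever $i\le n$ and $t\ge t_n$. Put $r_t=1/n$ for $t_n\le t<t_{n+1}$, and $r_t=1$ for $t<t_1$. If $T$ implies $F_i$, then $\mu_t(T)\le\mu_t(F_i)\le r_t$ for all large $t$.

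**(d) ⇒ (a).** Suppose that the language is not tight, and let $r_t\to0$ be positive. We construct an informative theory with

$$\mu_t(T)>r_t\quad\text{for all large }t.\tag{B.1}$$

List the non-generic finite sets as $S_1,S_2,\dots$. For each $i$ there is $\varepsilon_i>0$ such that every finite $A$ has a subset with at least $\varepsilon_i|A|$ elements and no copy of $S_i$. Put $\delta_n=\varepsilon_1\cdots\varepsilon_n$. By iteration, every $A$ has a subset with at least $\delta_n|A|$ elements and no copy of any of $S_1,\dots,S_n$.

Choose $t_1<t_2<\cdots$ with $r_t<\delta_n/2$ for $t>t_n$. Let the $n$th pattern of $T$ say: *if the support contains a copy of $S_n$, then it has at most $t_n$ elements.*

Let $t_n<t\le t_{n+1}$. Any $t$ instances include a set $D$ with $|D|\ge\delta_nt$ and no copy of any of $S_1,\dots,S_n$. Every state supported in $D$ satisfies $T$. Tossing coins on $D$ gives $\mu_t(T)\ge\delta_n/2$, which proves (B.1).

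To see that $T$ is informative, fix $\varepsilon>0$. Since the language is not tight, there is a finite $A$ whose subsets with at least $\varepsilon|A|$ elements are all non-generic. They occur among $S_1,\dots,S_n$ for some $n$. A state of $T$ therefore has either at most $t_n$ ones in total, or fewer than $\varepsilon|A|$ ones in every copy of $A$. Predicting $0$ along disjoint copies of $A$ gives $\mu(T)\le\varepsilon$.

**The last assertion.** By (F1) and Lemma 1, there are $t(1)<t(2)<\cdots$ such that $\mu_{t(k)}(F)\le\mu(F)+1/k$ for every pattern $F$ with at most $k$ variables. Apply (B.1) to a positive null sequence whose term at $t(k)$ is $r_k+1/k$. If the resulting theory $T$ implies such a pattern $F$ and $k$ is large, then

$$\mu(F)\ge\mu_{t(k)}(F)-1/k\ge\mu_{t(k)}(T)-1/k\ge r_k.\qquad\square$$

## Appendix C. Proof of Theorem 2

We first work with auxiliary functions on $Z$. We then record these functions in the outcomes.

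C.1. **The machine.** Fix a Turing machine with a one-way infinite tape. Initially, cell $j\ge0$ holds four bits $(p_j,o,d_j,\iota_j)$, where $o$ is the same in all cells. Define the *rank* and the *index* of the input by

$$\mathrm{rk}=\frac o2+\sum_{j\ge0}2^{-j-2}d_j,\qquad \mathrm{ind}=1+\min\{j:\iota_j=1\},$$

with $\min\varnothing=\infty$.

The machine reads a self-delimiting program for $f$ from $p_0p_1\dots$. It then searches for a positive integer $t\le\mathrm{ind}$ and a partial sum of $\mathrm{rk}$ whose square exceeds $2f(t)$. It halts when it finds them. Thus it runs forever if and only if

$$\mathrm{rk}^2\le2f(t)\quad\text{for all positive integers }t\le\mathrm{ind}.\tag{C.1}$$

The machine does not depend on $f$. Let $\Gamma$ be the finite set of cell contents, which include the internal state when the head is on the cell. One step of the machine is described by a map $\gamma_0:\Gamma^2\to\Gamma$ for cell $0$ and a map $\gamma:\Gamma^3\to\Gamma$ for the other cells.

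C.2. **Scaffolds.** Fix $f$ and its program $p_0\dots p_r$. Consider functions

$$o,p:Z\to\{0,1\},\quad d,g,\iota,\phi:Z^2\to\{0,1\},\quad\kappa:Z^3\to\{-1,0,1\},\quad\tau:Z^4\to\Gamma.$$

For a rectangle $R=(a,a';b,b')$, write $\kappa(R,w)$ for $\kappa((a,b),(a',b'),w)$. Write $w\to w'$ if $g(w',w)=d(w',w)=1$. A *chain* is a finite or infinite sequence $w_0\to w_1\to\cdots$ with $o(w_0)=1$.

The intended meaning is as follows. The lowest digit of $z$ is $o(z)$. If $w$ stands for the number $j$, then $d(z,w)$ is digit $j+1$ of $z$, the value $g(z,w)$ says whether the digits $0,\dots,j$ all vanish, and $\kappa(R,w)$ is a carry.

The functions form a *scaffold* if the following rules hold for all values of the variables.

**(S1)** If $R$ is critical, then $\Delta_Ro$ is odd.

**(S2)** Let $R$ be flat. If $o(w)=1$, then $\Delta_Ro=2\kappa(R,w)$. For every $w$, the integer $\kappa(R,w)+\Delta_Rd(\cdot,w)$ is even. If $w\to w'$, this integer equals $2\kappa(R,w')$.

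**(S3)** If $o(w)=1$, then $g(z,w)=1-o(z)$. If $w\to w'$, then $g(z,w')=g(z,w)(1-d(z,w))$.

**(S4)** If $\iota(u,w)=\iota(u',w)=1$, then $u=u'$.

**(S5)** Along every chain $w_0,\dots,w_r$, we have $p(w_j)=p_j$.

**(S6)** If $\phi(z,u)=1$, then the table $\tau(w,s):=\tau(z,u,w,s)$ satisfies four conditions:

- If $o(s)=1$, then $\tau(w,s)$ holds the bits $(p(w),o(z),d(z,w),\iota(u,w))$. It carries the head, in the initial state, exactly when $o(w)=1$.
- If $s\to s'$, $o(w)=1$ and $w\to w'$, then $\tau(w,s')=\gamma_0(\tau(w,s),\tau(w',s))$.
- If $s\to s'$ and $w\to w'\to w''$, then $\tau(w',s')=\gamma(\tau(w,s),\tau(w',s),\tau(w'',s))$.
- No entry carries the halting state.

All these rules are universal. None of them asserts that a chain can be continued.

Given a chain $w_0,\dots,w_{n-1}$, define integers

$$c_j(z)=o(z)+\sum_{i<j}2^{i+1}d(z,w_i),\qquad0\le j\le n.$$

**Lemma 4.** *Every scaffold has an infinite chain. Along any chain, each $c_j$ is a counter modulo $2^{j+1}$.*

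*Proof.* By (S1), some $w_0$ has $o(w_0)=1$. Let $w_0,\dots,w_{n-1}$ be any chain with $n\ge1$, and let $R$ be flat. We have

$$\Delta_Rc_{j+1}=\Delta_Rc_j+2^{j+1}\Delta_Rd(\cdot,w_j).$$

By (S2) and induction, $\Delta_Rc_j=2^{j+1}\kappa(R,w_j)$ for $j<n$. Consequently,

$$\Delta_Rc_n=2^n\big(\kappa(R,w_{n-1})+\Delta_Rd(\cdot,w_{n-1})\big),$$

and the bracket is even by (S2). On critical rectangles, all the differences are odd by (S1). So each $c_j$, including $c_n$, is a counter modulo $2^{j+1}$.

By Lemma 3, applied to a sufficiently high block, some $z$ has $c_n(z)=2^n$. Thus $c_{n-1}(z)=0$ and $d(z,w_{n-1})=1$. By (S3) and induction, $g(z,w_j)=1$ exactly when $c_j(z)=0$. Hence $w_{n-1}\to z$. Every finite chain therefore extends. □

Put

$$\eta_N=\min_{1\le n\le N}\Big(2^{-n}+2^n\cos^N(\pi/2^{n+1})\Big).$$

This is a computable sequence that tends to zero.

**Lemma 5.** *Fix a scaffold and $t\ge1$. All but at most $t-1$ elements $u\in Z$ have the following property. In every block, of any height $N\geq1$, the fraction of elements $q$ with $\phi(q,u)=1$ is at most $\sqrt{2f(t)}+\eta_N$.*

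*Proof.* Fix an infinite chain. For $q,u\in Z$, consider the input whose cell $j$ holds

$$(p(w_j),\,o(q),\,d(q,w_j),\,\iota(u,w_j)).$$

Its rank depends only on $q$, and its index only on $u$. By (S5), it contains the program for $f$. By (S4), at most $t-1$ elements $u$ have index below $t$. Take any other $u$.

Suppose that $\phi(q,u)=1$. Since $g(w_{j+1},w_j)=1$, we have $c_j(w_{j+1})=0$, so $w_0$ is the only member of the chain with $o=1$. By (S6) and induction on $i$, the entry $\tau(q,u,w_j,w_i)$ is the content of cell $j$ at time $i$. The machine never halts, and (C.1) shows that the rank of $q$ is at most $\alpha=\sqrt{2f(t)}$.

The first $n$ digits of the rank are those of $c_{n-1}(q)$ in reverse order. So $c_{n-1}(q)$ lies in a set of at most $\min(2^n,\alpha2^n+1)$ residues. By Lemmas 3 and 4, their total frequency in the block is at most $\alpha+2^{-n}+2^n\cos^N(\pi/2^{n+1})$. □

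**Lemma 6.** *Let $u_1,u_2,\dots$ be a finite or infinite list of distinct elements of $Z$. There is a random scaffold such that*

$$\Pr\big(\phi(q,u_i)=\phi(q',u_i)=1\big)=2f(i)$$

*whenever $q$ and $q'$ have different customers.*

*Proof.* For each customer $a$, draw an independent uniform $2$-adic integer $\xi_a$; its binary digits are independent fair bits. Put $c(a,b)=\langle a,b\rangle+\xi_a$. Then $\Delta_Rc$ is $0$ on flat rectangles and $\pm1$ on critical ones. Almost surely, $c$ vanishes nowhere.

Let $v(w)$ be the position of the lowest nonzero digit of $c(w)$. Let $c^{(j)}$ be the residue of $c$ in $\{0,\dots,2^{j+1}-1\}$. Writing $j=v(w)$, define:

- $o(z)$ is digit $0$ of $c(z)$, and $d(z,w)$ is digit $j+1$;
- $g(z,w)=1$ exactly when $v(z)>j$;
- $\kappa(R,w)=2^{-j-1}\Delta_Rc^{(j)}$ for flat $R$, and $\kappa=0$ elsewhere;
- $\iota(u,w)=1$ exactly when $u_{j+1}$ exists and equals $u$;
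- $p(w)=p_j$, where the program is padded with zeros.

For flat $R$, the integer $\Delta_Rc^{(j)}$ is a multiple of $2^{j+1}$ with absolute value below $2^{j+2}$. So $\kappa$ takes values in $\{-1,0,1\}$. Moreover,

$$\kappa(R,w)+\Delta_Rd(\cdot,w)=2^{-j-1}\Delta_Rc^{(j+1)}.$$

Also, $o(w)=1$ means $v(w)=0$, and $w\to w'$ means $v(w')=v(w)+1$. Rules (S1)–(S5) follow.

For $z,u\in Z$, run the machine on the padded program, the digits of $c(z)$, and the bits $\iota_j$ that indicate whether $u=u_{j+1}$. If it runs forever, put $\phi(z,u)=1$ and let $\tau(z,u,w,s)$ be the content of cell $v(w)$ at time $v(s)$. Otherwise put $\phi(z,u)=0$ and let the table be constant. This gives (S6).

By (C.1) and monotonicity, $\phi(q,u_i)=1$ exactly when the rank of $q$ is at most $\sqrt{2f(i)}$. The ranks of $q$ and $q'$ are independent and uniform on $[0,1]$. □

C.3. **The language.** Say that $(a,b)$ is *remote* from a nonempty finite set $A\subseteq Z$ if there are levels $\ell^-<\ell^+$ such that:

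- $\lambda(a,a')=\ell^-$ and $\nu(b,b')=\ell^+$ for all $(a',b')\in A$;
- all splits within $A$ lie strictly between $\ell^-$ and $\ell^+$.

An element remote from $A$ is remote from every nonempty subset of $A$. Remoteness is preserved by automorphisms. Extending analogous tuples by remote elements gives analogous tuples.

For every $A$ and $N$, some block of height $N$ consists of elements remote from $A$. To construct it, choose $\ell^-<1$ below all supports in $A$ and $\ell^+>N$ above them. Add a one at $\ell^-$ to each customer of $Z_N$, and a one at $\ell^+$ to each movie.

Concatenate representatives of all analogy classes of $4$-tuples in $Z$, and call any tuple analogous to the result an *anchor*. By Lemma 2, any four elements of $Z$ are among the entries of some anchor. Given a scaffold and an anchor $\bar y$, encode the values of all eight functions on the entries of $\bar y$, in a fixed way, as bits

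$$\beta_1(\bar y),\dots,\beta_k(\bar y).$$

The number $k$ does not depend on $f$.

Let $X$ be the set of tuples

$$x=(\bar y,z_1,\dots,z_k,q_1,q_2,u,e),$$

where $\bar y$ is an anchor and each later entry is remote from the set of entries before it. This set is a single analogy class of tuples in $Z$.

The language $\mathcal L^*$ consists of equality and of the relations of $\mathcal L_{\rm trees}$, applied to any specified entries of the instances. It is finite and computable. Two tuples of instances are analogous exactly when their concatenations are analogous in $Z$. Automorphisms of $Z$ act on $X$, so $\mathcal L^*$ is complete and transitive.

Choosing remote blocks one after another gives the following property.

**(P)** For every anchor $\bar y$, there are blocks $W_1,\dots,W_{k+4}$ of any prescribed heights with $\{\bar y\}\times W_1\times\dots\times W_{k+4}\subseteq X$.

C.4. **The pattern.** Given a scaffold, call $x$ *free* if $\phi(q_1,u)=\phi(q_2,u)=1$. Put

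$$\sigma(\bar y,\bar z)=\sum_{i=1}^k\beta_i(\bar y)\,o(z_i)\pmod2.$$

A state *fits* the scaffold if $\theta(x)=\sigma(\bar y,\bar z)$ at every instance that is not free.

**Lemma 7.** *The states that fit some scaffold are exactly the states of a brief theory $T_f$. This theory can be computed from the program for $f$.*

*Proof.* Compute $N_0$ with $\sqrt{2f(1)}+\eta_{N_0}<1$. By Lemma 5 with $t=1$, in any scaffold and for any $u$, every block of height $N_0$ contains an element $q$ with $\phi(q,u)=0$.

A *probe* for an anchor $\bar y$ is an enumerated product

$$\{\bar y\}\times R_1\times\dots\times R_k\times W_1\times W_2\times\{u\}\times\{e\}\subseteq X,$$

where the $R_i$ are critical rectangles and $W_1,W_2$ are blocks of height $N_0$. Every anchor has a probe by (P).

Take any state $\theta$. For each $\bar z\in R_1\times\dots\times R_k$, the outcomes in the probe form a matrix with rows $W_1$ and columns $W_2$. Put $h(\bar z)=1$ if this matrix has a row of ones, and $h(\bar z)=0$ otherwise. The $i$th bit of the *reading* of the probe is the sum of $h$ modulo $2$ over $z_i\in R_i$, with every other $z_j$ held at the first corner of $R_j$.

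Suppose that $\theta$ fits a scaffold. By the choice of $N_0$, each matrix has a full row and a full column of instances that are not free. All their outcomes equal $\sigma(\bar y,\bar z)$. If this value is $1$, there is a row of ones. If it is $0$, every row contains a zero. So $h(\bar z)=\sigma(\bar y,\bar z)$.

In the sum over $R_i$, each term of $\sigma$ other than the $i$th occurs four times, and $\sum_{z\in R_i}o(z)$ is odd by (S1). The reading is therefore exactly $(\beta_1(\bar y),\dots,\beta_k(\bar y))$.

Now impose three conditions on an arbitrary state.

1. Every reading is a valid code of function values. Any two values read for the same function at the same arguments are equal.
2. The functions so obtained satisfy (S1)–(S6).
3. The state fits the resulting scaffold.

Since probes exist for all anchors, condition 1 defines the eight functions everywhere. A state that satisfies all three conditions thus fits a scaffold. Conversely, if a state fits a scaffold, its readings recover that scaffold, and the conditions hold.

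It remains to write the conditions as patterns. Being a probe is a quantifier-free property of finitely many elements of $Z$, by (F1). A reading is a Boolean function of finitely many outcomes. Hence condition 1 is a universal statement about two probes.

Conditions 2 and 3 consist of finitely many universal statements, each mentioning finitely many function values. For each such value, quantify universally over a probe, assume that its anchor contains the arguments, and use its reading. There are finitely many cases for the positions of the arguments. Given condition 1, this substitution preserves the meaning.

Finally, replace each variable over $Z$ by the first entry of a variable over $X$; this entry ranges over all of $Z$. For each outcome mentioned, quantify over one more instance and assume that its entries are the required elements. We obtain finitely many patterns in $\mathcal L^*$, which we merge into one. Every step is effective. □

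C.5. **Lower bounds.** Fix an instance process, and list the distinct $u$-entries of its instances in order of first appearance. Draw the scaffold of Lemma 6. Give the free instances independent fair outcomes, and give the others the outcomes prescribed by $\sigma$. The resulting state satisfies $T_f$, so the theory is consistent.

The $u$-entry of $x_t$ is $u_i$ for some $i\le t$. Its entries $q_1$ and $q_2$ have different customers, by remoteness. Thus $x_t$ is free with probability $2f(i)\ge2f(t)$. Conditional on the scaffold and the past, the outcome of a free instance is a fair coin. Every rule therefore errs in period $t$ with probability at least $f(t)$. Averaging over the first $t$ periods proves (i).

The same calculation shows that, for any set $A$ of $t$ instances, some scaffold leaves at least $2f(t)t$ of them free. Hence $|\mathcal M(T_f;A)|\ge2^{2f(t)t}$, and $\mathcal E(T_f)\ge2\lim_tf(t)$.

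C.6. **Upper bounds.** Fix $N$ with $\eta_N\le1$ and an integer $J\ge2$. Put $M=16^NJ$. Given a horizon $s$, use (P) to find a product

$$\{\bar y\}\times\{\bar z\}\times W_1\times W_2\times U\times E\subseteq X,$$

where $W_1,W_2$ are blocks of height $N$, $|U|=\lceil s/M\rceil$ and $|E|=J$.

Present these instances in *rounds*, one for each $u\in U$. Divide each round into *runs* of length $J$, one for each $(q_1,q_2)$, within which only $e$ varies. Stop after $s$ instances. In any state of $T_f$, the outcomes along a run are constant unless its instances are free.

In each run, the agent tosses a coin for the first prediction. She then repeats the first outcome until it fails, and tosses coins for the rest of the run. Her expected number of mistakes is $1/2$ on a constant run and at most $(J+1)/2$ on any run.

Fix $t$, a state of $T_f$, and a scaffold that it fits. Set aside the at most $t-1$ rounds that are exceptional in Lemma 5, together with the last round. They contain at most $tM$ instances. In every other round, the fraction of free runs is at most

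$$\big(\sqrt{2f(t)}+\eta_N\big)^2\le2f(t)+3\eta_N.$$

Consequently,

$$\mu_s(T_f)\le f(t)+\frac32\eta_N+\frac1{2J}+\frac{tM}{s}.$$

Given $\varepsilon$, choose $N$ and $J$ so that the two middle terms total at most $\varepsilon/2$, and take $K=2M/\varepsilon$. These choices do not depend on $f$. This proves (ii). Together with (i) and Lemma 1, it gives $\mu(T_f)=\lim_tf(t)$.

To describe a restriction to the same $s$ instances, state for each run whether it is all zeros, all ones or nonconstant. Then list the outcomes on the nonconstant runs, which contain at most $tM+(2f(t)+3\eta_N)s$ instances. Thus

$$\mathcal E(T_f)\le\frac{\lceil s/J\rceil\log_23+tM}{s}+2f(t)+3\eta_N.$$

Let $s\to\infty$, and then let $J$, $N$ and $t$ tend to infinity. This proves (iii). □

## Appendix D. Proof of Corollary 1

**(a)** Fix a pattern $F$. Consider a finite sequence of distinct instances, a finite set $B$ containing it, and a rule with rational probabilities. We can compute the worst loss of the rule over the assignments $B\to\{0,1\}$ that satisfy $F$ on all tuples from $B$. This number is at least $\mu(F)$.

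By compactness, when $B$ is large enough, these assignments have the same restrictions to the sequence as the states of $F$. By Lemma 1, the infimum of all the computed numbers is $\mu(F)$. Hence $\mu(F)$ is computable from above, uniformly in $F$. Counting restrictions gives the same conclusion for $\mathcal E(F)$.

Conversely, a number in $[0,1/2)$ that is computable from above is the limit of a function $f$ as in Theorem 2. A tautology has mistake rate $1/2$ and entropy $1$.

**(b)** A pattern is informative exactly when, for every $n$, one of the numbers computed above is less than $1/n$. This is a $\Pi^0_2$ condition.

For hardness, take any program. Let $n(t)$ be the largest $n\in\{0,\dots,t\}$ such that the program halts within $t$ steps on each of the inputs $1,\dots,n$. Put $f(t)=2^{-2-n(t)}$. Then $T_f$ is informative if and only if the program halts on every input.

**(c)** Take a program without input. Put $f(t)=0$ if it halts within $t$ steps, and $f(t)=1/4$ otherwise. Compute $T_f$ and its length $n$. If the program halts, then $T_f$ is informative, so the bound would give $f(t)\le\mu_t(T_f)<1/4$ for some $t\le B(n)$. Running the program for $B(n)$ steps would thus decide whether it halts.

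**(d)** By (a), condition (b) of Theorem 1 fails in $\mathcal L^*$. Hence condition (c) fails as well. □
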